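# Multivariate Spatial-temporal Prediction from Incomplete Monitoring Networks: A Counting Criterion for Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monitoring networks rarely measure every variable at every site, and their series seldom cover the same dates. This paper asks which observation patterns determine a matrix factor model with $d$ spatial and $r$ variable factors. An obvious necessary condition is that every group of sites and variables has at least as many readings as unknown loadings. We prove that this count is also sufficient, up to a few readings per series. Once a reference part of the network fixes the factors, generic loadings are globally identified whenever the network is connected and the count survives the removal of $\lceil\max(d/r,r/d)\rceil+9$ readings from each series. The pattern and the ranks are arbitrary, and this allowance is optimal to within ten. For large networks whose series share their dates, no reference part is needed. If $d=r$, the shortest identifying record then lies between $\lfloor\rho\rfloor$ and $\lceil\rho\rceil+14$, where $\rho$ is the value of a linear program on the network. Error bounds for least squares estimation and spatial prediction follow.

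## 1 Introduction

Environmental data form an array indexed by site, variable and time. Chen, Yao and Chen (2017) describe such an array by spatial loading functions, a variable loading matrix and a small matrix of latent factors, building on Wang, Liu and Chen (2019). Their paper and its later version (Chen, Yun, Chen and Yao 2020) assume isotopic sampling, in which all variables are recorded at all sites. Cokriging is most useful in the opposite, heterotopic, situation (Wackernagel 2003; Chen, Fan and Wang 2026). There the first question is whether the available readings determine the unobserved series at all.

With one time point this is low-rank matrix completion. Singer and Cucuringu (2010) and Király, Theran and Tomioka (2015) studied it with the methods of rigidity theory, a subject whose model results are the counting theorems of Laman (1970) and Tay (1984). Bernstein (2017) characterized finite completability in rank two. We know of no comparable characterization in general rank. Chen, Xi and Yu (2024) give error bounds under arbitrary patterns for additive and rank-one matrices.

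With several time points the model is a Tucker decomposition, for which Cen and Lam (2024) develop imputation methods. Ashraphijuo, Aggarwal and Wang (2019) state completability conditions in terms of the sub-patterns of an auxiliary constraint tensor. Closest to our setting are the algebraic methods for tensors observed along whole fibers (Sørensen and De Lathauwer 2019; Sofi and De Lathauwer 2025). They are constructive, but their conditions are only sufficient. In our notation, the latter paper needs every variable to be measured at $d$ or more sites, with further requirements on overlaps.

We show that a count of equations and unknowns decides the question in all ranks, up to a small allowance per series. Neither randomness nor expansion of the pattern is assumed. For example, take $d=r=100$ and any large connected network with ten variables per site and ten sites per variable. No single time slice can be completed. By Theorem 2, 20 common dates are necessary and 34 are sufficient.

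The main step places the loadings on a moment curve and lets the factors degenerate at a rate that depends on the date. Each series then gives its early readings to its site and its late readings to its variable, and the count forces some vertex to receive enough. The use of valuations to bound a generic rank is borrowed from tropical geometry (Draisma 2008; Bernstein 2017). Passing from local to global uniqueness through redundant data is familiar in rigidity theory (Tanigawa 2015).

Section 2 sets up the model, and Sections 3 and 4 describe estimation and prediction. Section 5 states the results. All proofs are in the Appendix.

## 2 The Model

Let $d,r\ge2$, and consider the $p$-variate process
$$
y_t(s)=\xi_t(s)+\epsilon_t(s),\qquad \xi_t(s)=BX_t'a(s),\qquad t=1,\dots,T .
$$
Here $a(s)\in\mathbb R^d$ holds the loading functions, $B$ is $p\times r$ with rows $b_j'$, $X_t$ is $d\times r$, and $\epsilon_t(s)$ is the nugget effect. For sites $s_1,\dots,s_n$, let $A$ have rows $a_i'=a(s_i)'$, and put $\Xi_t=AX_tB'$.

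Variable $j$ is read at site $i$ on an arbitrary set of dates $\mathcal T_{ij}\subset\{1,\dots,T\}$. The *network* is the bipartite graph $G=(V,E)$ on the sites and variables, with an edge $e=ij$ whenever $T_e=|\mathcal T_e|>0$.

Write $\theta_v$ for the loading vector of a vertex $v$, and $k_v\in\{d,r\}$ for its length. For $S\subset V$, put $k(S)=\sum_{v\in S}k_v$. We write $e\sim S$ if $e$ has at least one end in $S$, and $e(S)$ for the number of such edges.

A *competitor* is any real triple $(A^*,B^*,X^*)$ of the same dimensions that gives the same signal at all observed entries. The parameter $(A,B,X)$ is *identified* if every competitor satisfies
$$
A^*=AP,\qquad B^*=BQ,\qquad X_t^*=P^{-1}X_t(Q')^{-1} \tag{1}
$$
for some invertible $P,Q$. For loadings of full column rank, this says that both loading spaces and all entries of $\Xi_1,\dots,\Xi_T$ are determined.

## 3 Estimation

Given a compact set $\mathcal C$ containing the parameter, let $(\hat A,\hat B,\hat X)$ minimize
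$$
\sum_{ij\in E}\ \sum_{t\in\mathcal T_{ij}}\{y_{t,j}(s_i)-a_i'X_tb_j\}^2
$$
over $\mathcal C$. Put $\hat\Xi_t=\hat A\hat X_t\hat B'$. Its $i$th row $\hat\xi_t(s_i)'$ includes the variables that were never measured at $s_i$.

## 4 Prediction

### 4.1 Spatial Prediction

At a new location $s_0$, take $\hat\xi_t(s_0)=\sum_iw_i\hat\xi_t(s_i)$, where $w$ is a vector of interpolation weights. Every variable is thus interpolated from all $n$ sites.

### 4.2 Temporal Prediction

The transformation (1) maps a matrix autoregression $X_t=\Phi_RX_{t-1}\Phi_C+U_t$ to another one with the same forecasts of $\Xi_t$. An identified model therefore keeps the matrix structure that Chen, Yao and Chen (2017) use for forecasting.

## 5 Theoretical properties

Put $D=\max(d,r)$, $x_+=\max(x,0)$ and
$$
\omega=\omega(d,r)=\lceil\max(d/r,\ r/d)\rceil .
$$

**Condition 1. Genericity.** The entries of $A,B,X_1,\dots,X_T$ are algebraically independent over $\mathbb Q$.

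This excludes a Lebesgue null set. It holds almost surely if the loadings have a density and the factors follow an independent Gaussian matrix autoregression with nonsingular innovation covariance.

**Condition 2. Reference set.** There is a set $V_0\subset V$, with at least $d$ sites and $r$ variables, such that the readings on edges inside $V_0$ identify the loadings of $V_0$ and $X_1,\dots,X_T$, in the sense of (1).

If $T\ge\omega$, a block of $d$ sites and $r$ variables read at all dates is a reference set. Indeed, its two unfoldings have ranks $d$ and $r$, so the square loading blocks of any competitor are invertible. This block uses $dr$ readings per date, which is exactly the number of unknown factors.

The first theorem covers arbitrary observation dates.

**Theorem 1.** *Assume Conditions 1 and 2.*

*(i) If the parameter is identified, then $G$ is connected and*
$$
\sum_{e\sim S}T_e\ \ge\ k(S)\qquad\text{for all }S\subset V\setminus V_0 .
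$$

*(ii) The parameter is identified if $G$ is connected and*
$$
\sum_{e\sim S}(T_e-\omega-9)_+\ \ge\ k(S)\qquad\text{for all }S\subset V\setminus V_0 .
$$

Each family of inequalities can be checked by one maximum flow computation. Only the number of readings in each series matters. The allowance in (ii) is optimal up to an additive ten.

**Proposition 1.** *For every $d,r\ge2$, Theorem 1(ii) becomes false if $\omega+9$ is replaced by a number smaller than $\max(\omega-1,1)$.*

The second theorem needs no reference set.

**Condition 3. Large network with common dates.** All series are read at all $T$ dates. The graph $G$ is connected and contains $(3D)^6$ pairwise disjoint edges.

Define
$$
\rho=\max_{\emptyset\ne S\subset V}\frac{k(S)}{e(S)} .
$$
By the max-flow min-cut theorem, $\rho$ is the smallest common edge capacity that lets every vertex $v$ draw a total of $k_v$ from its edges. It is therefore the value of a linear program.

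**Theorem 2.** *Assume Conditions 1 and 3. The parameter is not identified if $T<\max(\lfloor\rho\rfloor,\omega)$. It is identified if*
$$
T\ \ge\ \lceil\rho\rceil+\omega(d-1,r-1)+13 .
$$

If every site has degree at least $\delta_1$ and every variable has degree at least $\delta_2$, then $\rho\le d/\delta_1+r/\delta_2$. Equality holds for biregular networks, where $\rho|E|=nd+pr$. So for $d=r$, every biregular network in Theorem 2 is identified from at most $nd+pr+15|E|$ readings. A network identified by Theorem 2 can also serve as the reference set in Theorem 1.

The last result gives error bounds. It makes no assumption on the distribution or stationarity of the nugget effect. Below, $\|\cdot\|$ is the Euclidean norm of an array, and $\epsilon$ collects the errors in the observed entries.

**Proposition 2.** *Suppose that Condition 1 holds, $n\ge d$, $p\ge r$, and the parameter is identified. There is a constant $C$, depending on the parameter, the pattern and $\mathcal C$, such that $\|\hat\Xi-\Xi\|\le C\|\epsilon\|$ and*
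$$
\|\hat\xi_t(s_0)-\xi_t(s_0)\|\le C\|w\|\|\epsilon\|+\|BX_t'\|\,\Big\|\sum_iw_ia(s_i)-a(s_0)\Big\| .
$$

For $\kappa$-Hölder loading functions on a square and local polynomial weights, the last norm is $O(h^\kappa)$ (Wendland 2005, Chapter 3). Here $h$ is the fill distance of the whole network, however few sites measure any one variable.

These results have three limits. They give no sufficient condition when every series has at most $\omega+9$ readings. The constant $C$ is not uniform over networks. We also give no polynomial-time algorithm for the fit in Section 3.

## Appendix A Proofs

"General" means outside a proper algebraic subset. We identify a matrix $X$ with the bilinear form $X(a,b)=a'Xb$.

### A.1 Products of polynomials

Let $\mathcal P_l$ be the space of complex polynomials in $z$ of degree at most $l$. Let $d\ge2$ and $m=\lfloor d/2\rfloor$. For quadruples $f\in\mathcal P_{m-1}^4$ and $\phi\in\mathcal P_{d-1-m}^4$, write $f\cdot\phi\in\mathcal P_{d-2}$ for the sum of the four componentwise products.

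**Lemma 1.** *For each $x\ge1$ there is a nonempty Zariski open set of "good" $x$-tuples in $\mathcal P_{m-1}^4$ with the following property. If $F_1,\dots,F_l$ are good tuples whose lengths $x_j$ sum to at least $d-1$, then for general $\phi_1,\dots,\phi_l$ the polynomials $f\cdot\phi_j$, with $f\in F_j$ and $j\le l$, span $\mathcal P_{d-2}$.*

The tuples $F_j$ may depend on each other in any way.

*Proof.* To a nonzero $\alpha\in\mathcal P_{d-2}^*$ attach the $m\times(d-m)$ Hankel matrix with entries $\alpha(z^{u+v})$. For $1\le k\le m$, let $\Sigma_k$ be the cone of those $\alpha$ for which this matrix has rank $k$. Then
$$
\dim\Sigma_k\le \ell_k:=\min(2k,d-1).
$$
This is classical (see Eisenbud 1988) and can be seen as follows. The case $k=m$ is trivial. Let $k<m$, and suppose that the first $k$ and last $k$ antidiagonals vanish. The first nonzero antidiagonal then has length at least $k+1$, and gives a nonzero triangular minor of that size. So the closed cone of rank at most $k$ meets a subspace of codimension $2k$ only at zero.

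Fix $\alpha\in\Sigma_k$. The linear map sending $f$ to the functional $\phi\mapsto\alpha(f\cdot\phi)$ has rank $4k$. The $x$-tuples whose first $x'=\min(x,\ell_k)$ members have dependent images therefore form a set of codimension $4k-x'+1>\dim\Sigma_k$. Hence there is a nonempty open set of tuples for which these images are independent for every $k$ and every $\alpha\in\Sigma_k$. These are the good tuples.

Given good tuples and $\alpha\in\Sigma_k$, the equations $\alpha(f\cdot\phi_j)=0$ impose at least $\sum_j\min(x_j,\ell_k)\ge\ell_k$ independent linear conditions on $(\phi_j)$. The projectivization of $\Sigma_k$ has dimension less than $\ell_k$. So for general $(\phi_j)$, no nonzero $\alpha$ satisfies all the equations. ∎

### A.2 The linearized equations

For $\Gamma\subset V$, take unknowns $\dot\theta_v$ for $v\in\Gamma$ and scalars $\mu_e$ for $e\sim\Gamma$. Set $\dot\theta_v=0$ outside $\Gamma$. Consider the linear system
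$$
L_e(X_t):=X_t(\dot a_i,b_j)+X_t(a_i,\dot b_j)-\mu_eX_t(a_i,b_j)=0,\qquad e=ij\sim\Gamma,\ \ t\in\mathcal T_e. \tag{2}
$$
It has the trivial solutions $\dot\theta_v=\lambda_v\theta_v$, $\mu_{ij}=\lambda_i+\lambda_j$, where $\lambda$ is supported on $\Gamma$. Its rank is thus at most
$$
K=k(\Gamma)+e(\Gamma)-|\Gamma| .
$$
At a parameter with nonzero loading vectors, call $\Gamma$ *rigid* if the rank equals $K$, that is, if all solutions are trivial. The minors of (2) are polynomials with integer coefficients. So rigidity at one complex parameter implies rigidity under Condition 1.

**Lemma 2.** *Let $d,r\ge1$. Suppose that $\sum_{e\sim S}(T_e-\omega-8)_+\ge k(S)$ for all $S\subset\Gamma$. Then $\Gamma$ is rigid at some complex parameter in which every $\theta_v$ has first coordinate $1$.*

*Proof.* By symmetry assume $d\ge r$.

*Step 1: construction.* Identify $\mathbb C^{k_v}$ with $\mathcal P_{k_v-1}^*$. Choose distinct numbers $z_v$, and let $\theta_v$ be evaluation at $z_v$. Any $r$ of the $b_j$ are then independent, as are any $d$ of the $a_i$.

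With $m=\lfloor d/2\rfloor$, choose $\gamma_1,\dots,\gamma_T\in\mathcal P_m^4$ and a linear map $\phi:\mathbb C^r\to\mathcal P_{d-1-m}^4$. Define
$$
Y_t(a,b)=a\big(\gamma_t\cdot\phi(b)\big).
$$
For a site $i$ and a set of dates $J$, let $F_i(J)$ be the space of all $f\in\mathcal P_{m-1}^4$ such that $(z-z_i)f$ lies in the span of $\{\gamma_t:t\in J\}$. For general $\gamma$, and then general $\phi$, the following hold at every site $i$.

- (a) Any four of the vectors $\gamma_t(z_i)\in\mathbb C^4$ are independent, and every $Y_t(a_i,b_j)$ is nonzero.
- (b) Take distinct variables $j_1,\dots,j_l$ with $l\le r$, and date sets $J_u$ of sizes $x_u+4$ with $\sum_u x_u\ge d-1$. Then the spaces $F_i(J_u)\cdot\phi(b_{j_u})$ span $\mathcal P_{d-2}$.

Property (b) is empty if $d=1$. Otherwise, fix four dates of $J_u$. For each other $t\in J_u$, subtract from $\gamma_t$ the combination of those four quadruples that has the same value at $z_i$, and divide by $z-z_i$. This is a linear surjection from the choices of $\gamma_t$ onto $\mathcal P_{m-1}^4$. So for general $\gamma$ it gives a good $x_u$-tuple in $F_i(J_u)$. The map $\phi\mapsto(\phi(b_{j_u}))_u$ is also surjective, so Lemma 1 applies. Only finitely many such requirements have to be met.

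Construct forms $Z_t$ in the same way, with sites and variables exchanged. Over the field $\mathbb C(\zeta)$ of rational functions, put
$$
X_t=\zeta^tY_t+Z_t .
$$
It suffices to prove rigidity over this field, since $\zeta$ can then be specialized.

Take a solution of (2). Define the functional $\alpha_v(g)=\dot\theta_v((z-z_v)g)$ on $\mathcal P_{k_v-2}$. It vanishes exactly when $\dot\theta_v$ is a multiple of $\theta_v$. Write $\operatorname{ord}$ for the order at $\zeta=0$. Let $h_v$ be the least order of a coordinate of $\alpha_v$, with $h_v=\infty$ if $\alpha_v=0$.

Since every $X_t(a_i,b_j)$ is nonzero, it is enough to show that $S=\{v:h_v<\infty\}$ is empty. Suppose that it is not. For $v\in S$, let $\bar\alpha_v\ne0$ be the value of $\zeta^{-h_v}\alpha_v$ at $\zeta=0$.

*Step 2: one series.* Fix $e=ij\sim S$ with $T_e\ge9$. For $t\in\mathcal T_e$, put $\eta_t=L_e(Y_t)$ and $\chi_t=L_e(Z_t)$. By (2),
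$$
\operatorname{ord}\chi_t=t+\operatorname{ord}\eta_t. \tag{3}
$$
If $\sum c_t\gamma_t=(z-z_i)f$ with complex coefficients $c_t$, then the form $\sum c_tY_t$ vanishes at $(a_i,b)$ for every $b$. Hence
$$
\sum c_t\eta_t=\alpha_i\big(f\cdot\phi(b_j)\big). \tag{4}
$$
By (a) and (4), each $\eta_t$ is a complex combination of any four chosen terms of the sequence $\eta$, plus a term of order at least $h_i$. The same holds for $\chi$ with $h_j$.

Let $t^-<t^+$ be the fourth smallest and fourth largest dates in $\mathcal T_e$. Put $g_1=\min_t\operatorname{ord}\eta_t$ and $g_2=\min_t\operatorname{ord}\chi_t$. Use the first four dates for $\eta$ and the last four for $\chi$. Then (3) gives
$$
g_1\ge\min(h_i,\ g_2-t^-),\qquad g_2\ge\min(h_j,\ g_1+t^+).
$$
Substitute each inequality into the other. Since $t^+>t^-$, we obtain
$$
g_1\ge\min(h_i,\ h_j-t^-),\qquad g_2\ge\min(h_j,\ h_i+t^+). \tag{5}
$$
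This also holds when $g_1=g_2=\infty$.

Let $\tau$ be $h_j-h_i$ truncated to the interval $[t^-,t^+]$. Define
$$
J_{i,e}=\{t\in\mathcal T_e:t<\tau\},\qquad J_{j,e}=\{t\in\mathcal T_e:t>\tau\},\qquad x_{v,e}=(|J_{v,e}|-4)_+ .
$$
Then
$$
x_{i,e}+x_{j,e}\ge T_e-9,\qquad\text{and}\qquad x_{v,e}=0\ \text{ if }v\notin S. \tag{6}
$$

If $x_{i,e}>0$, then $\tau=\min(h_j-h_i,t^+)$. By (3) and (5), $\operatorname{ord}\eta_t\ge h_i+\tau-t>h_i$ for $t\in J_{i,e}$. Now (4) shows that
$$
\bar\alpha_i\ \text{ vanishes on }\ F_i(J_{i,e})\cdot\phi(b_j). \tag{7}
$$
If $x_{j,e}>0$, then $\tau=\max(h_j-h_i,t^-)$. In that case $\operatorname{ord}\chi_t\ge h_j+t-\tau>h_j$ for $t\in J_{j,e}$, which gives the analogue of (7) for $\bar\alpha_j$.

*Step 3: counting.* Set $x_{v,e}=0$ when $T_e<9$. Put $\sigma_v=\omega-1$ for sites and $\sigma_v=0$ for variables. By (6) and the hypothesis,
$$
\sum_{v\in S}\sum_{e\ni v}(x_{v,e}-\sigma_v)_+\ \ge\ \sum_{e\sim S}(T_e-\omega-8)_+\ \ge\ k(S).
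$$
So the inner sum is at least $k_v$ for some $v\in S$.

Suppose that $v$ is a site. If at most $r$ terms of the inner sum are positive, keep those edges. Otherwise keep any $r$ of them, each of which has $x_{v,e}\ge\omega\ge d/r$. In both cases we have at most $r$ edges with $\sum x_{v,e}\ge d$. By (b) and (7), $\bar\alpha_v=0$, a contradiction.

If $v$ is a variable, then at most $r\le d$ edges have $\sum x_{v,e}\ge r$, and the same contradiction follows. ∎

### A.3 Networks with a reference set

**Lemma 3.** *Let $\theta$ have algebraically independent coordinates over a field $\mathbb F\subset\mathbb R$. Let $f$ and $g$ be polynomial maps over $\mathbb F$. Suppose that $f(\theta)=g(\theta^*)$ with $\theta^*\in\mathbb R^M$, and that the Jacobian of $f$ at $\theta$ has rank at least $M$. Then $\theta^*$ is algebraic over $\mathbb F(\theta)$.*

*Proof.* By the Jacobian criterion, $\mathbb F(f(\theta))$ has transcendence degree at least $M$ over $\mathbb F$. It lies in $\mathbb F(\theta^*)$, whose transcendence degree is at most $M$. ∎

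We also use the following consequence of the constant rank theorem. At a generic real point, the fiber of a polynomial map over $\mathbb Q$ is locally a manifold whose dimension is that of the kernel of the Jacobian.

**Proof of Theorem 1.** (i) Suppose that $G$ is disconnected. In one component, double the $a_i$ and halve the $b_j$. This preserves all readings and changes some unobserved entry.

Suppose instead that the count fails for $S$. Then the loadings in $S$ can be varied without changing any reading. The loadings of $V_0$ stay fixed and span $\mathbb R^d$ and $\mathbb R^r$, so this variation is not of the form (1).

(ii) By Condition 2, we may transform a competitor so that $X^*=X$ and $\theta_v^*=\theta_v$ on $V_0$. Put $\Gamma=V\setminus V_0$. Let $E_1$ be the set of edges $e\sim\Gamma$ with $T_e>\omega+9$. These edges cover $\Gamma$.

Fix a date $t$, and keep only the readings on $E_1$ at other dates. By Lemma 2, $\Gamma$ is rigid for this pattern. Consider the Jacobian of these readings with respect to $\theta_\Gamma$. Its kernel consists of the vectors $\dot\theta_v=\lambda_v\theta_v$ with $\lambda_i+\lambda_j=0$ on $E_1$ and $\lambda=0$ on $V_0$. So its rank is $k(\Gamma)-c$, where $c$ counts the components of $(V,E_1)$ that miss $V_0$.

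In each such component, rescale the competitor's sites and variables reciprocally so that one coordinate equals $1$. This is possible because the readings are nonzero. It leaves $k(\Gamma)-c$ free numbers and does not change $a_i^*b_j^{*\prime}$ for $ij\in E_1$. By Lemma 3, these matrices are algebraic over the field generated by $A$, $B$ and the $X_u$ with $u\ne t$.

The entries of $X_t$ are algebraically independent over that field. For $ij\in E_1$ with $t\in\mathcal T_{ij}$, the equation $\langle X_t,\ a_i^*b_j^{*\prime}-a_ib_j'\rangle=0$ therefore forces $a_i^*b_j^{*\prime}=a_ib_j'$.

Since $t$ was arbitrary, this holds on all of $E_1$. Hence the original competitor has $\theta_v^*=c_v\theta_v$ for every $v$. Any reading on an edge $ij$ of $G$ gives $c_ic_j=1$. As $c_v=1$ on $V_0$ and $G$ is connected, all $c_v$ equal $1$. ∎

**Proof of Proposition 1.** First let $d>r$; the case $r>d$ is symmetric. Take a reference block with $d$ sites and $M$ variables. Add a site that reads all $M$ variables on the same $\omega-1$ dates. For large $M$, the count holds with any allowance below $\omega-1$. But these readings involve at most $r(\omega-1)<d$ independent functionals of the new loading.

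Now let $d=r$. Attach to a reference block, by a single reading, a complete $M\times M$ block read only at date 1. For large $M$, the count holds with any allowance below $1$. The maps $(a,b)\mapsto(P'a,\ X_1^{-1}P^{-1}X_1b)$ preserve the readings in the new block. They have $d^2>1$ parameters, and the attaching reading imposes only one equation. ∎

### A.4 Networks without a reference set

Assume Conditions 1 and 3. Put
$$
\rho_1=\lceil\rho\rceil,\qquad q=\rho_1+\omega(d-1,r-1)+12 .
$$
Since $\rho\le d+r$, we have $\rho_1\le2D$ and $q\le3D+11\le9D$. Lemmas 4 and 6 use only the first $q$ dates.

**Lemma 4.** *In a subgraph of $G$, let $\Gamma$ satisfy $k(S)\le(\rho_1+1)e(S)$ for all $S\subset\Gamma$. Then $\Gamma$ is rigid. Moreover, the $K\times K$ minors of (2), as polynomials in $(X,\theta)$, have no common factor.*

*Proof.* Apply Lemma 2 with ranks $(d-1,r-1)$ and $q-3$ dates. Pad the resulting vectors and matrices with zeros to ranks $(d,r)$, and call the loadings $\theta^0$.

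Add two dates. The first has as its form the last coordinate of $a$ times the first coordinate of $b$. The second has the first coordinate of $a$ times the last coordinate of $b$. At $\theta^0$, these two dates force the last coordinate of every $\dot\theta_v$ to vanish. So $\Gamma$ is rigid at $\theta^0$ with $q-1$ dates, although all the $a_i^0$ lie in a hyperplane, as do all the $b_j^0$.

Suppose that $\Delta$ is an irreducible common factor. For each $t$, some nonzero minor uses no equation from date $t$. So $\Delta$ does not involve $X_t$, and hence depends on $\theta$ alone.

Consider the set of $\theta$ at which the rank is below $K$ for every $X$. It is algebraic, is invariant under $GL_d\times GL_r$, contains $\{\Delta=0\}$ and omits $\theta^0$. The hypersurface $\{\Delta=0\}$ is thus one of its components, and is invariant because the group is connected. It follows that
$$
\Delta(Pa,Qb)=(\det P)^{u}(\det Q)^{v}\Delta(a,b)
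$$
for integers $u,v\ge0$ that are not both zero. By continuity this holds for singular $P,Q$. Taking them to be projections onto the two hyperplanes gives $\Delta(\theta^0)=0$, a contradiction. ∎

**Lemma 5.** *There are a subgraph $H$ of $G$ and vertex sets $V(H)=U_0\supset U_1\supset\dots\supset U_{qdr+1}$ with two properties. Each induced graph $H[U_l]$ satisfies $k(S)\le(\rho_1+1)e(S)$ for all $S\subset U_l$. Each difference $U_{l-1}\setminus U_l$ contains both ends of an edge of $H$.*

*Proof.* By Hall's theorem, we can match $k_v$ copies of every vertex $v$ into $\rho_1$ copies of every edge, respecting incidence. Each vertex then uses at most $D$ edges.

Take a maximum matching of $G$, of size $\nu$. Its $2\nu$ endpoints meet every edge. Let $U_0$ consist of these endpoints and the other ends of the edges that they use. Every edge used by a vertex of $U_0$ then lies inside $U_0$. Let $H$ consist of those edges and the matching. Thus
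$$
k(S)\le\rho_1e_H(S)\quad(S\subset U_0),\qquad |E(H)|\le\nu+2\nu(D+1)D\le4\nu D^2 .
$$
So at least $\nu/2$ matching edges have degree sum at most $16D^2$ in $H$. Call them light.

To obtain $U_l$ from $U_{l-1}$, delete both ends of a surviving light edge. Then repeatedly delete any set that violates the required inequality in the current graph.

After $l$ rounds, let $W$ be the union of the violating sets, and let $N$ be the number of edges removed with them. Then
$$
(\rho_1+1)N\le k(W)\le\rho_1e_H(W)\le\rho_1(N+16D^2l),
$$
so $N\le32D^3l$. At most $40D^3l$ edges have been removed in all. For $l\le qdr$, this is at most $360D^6<\nu/2$. So a light edge survives, and another round is possible. ∎

**Lemma 6.** *The Jacobian of the readings with respect to $(A,B,X_1,\dots,X_q)$ has a kernel of dimension at most $d^2+r^2$.*

*Proof.* Let $\mathcal D_l$ be the complex vector space of those $\dot X=(\dot X_1,\dots,\dot X_q)$ for which
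$$
\dot X_t(a_i,b_j)+L_{ij}(X_t)=0,\qquad t\le q, \tag{8}
$$
has a solution $(\dot\theta,\mu)$ on the edges of $H[U_l]$. These spaces increase with $l$ and have dimension at most $qdr$. So $\mathcal D_{l-1}=\mathcal D_l$ for some $l$. Put $\Gamma=U_{l-1}\setminus U_l$ and $\mathbb F=\mathbb Q(X_1,\dots,X_q,\theta_{U_l})$.

The space $\mathcal D_l$ has a basis over $\mathbb F$. Take a basis element $\dot X$, and a solution of (8) on $H[U_l]$ with entries in $\mathbb F$. By Lemma 4, this solution is unique up to trivial ones. Since $\dot X\in\mathcal D_{l-1}$, it therefore extends to $H[U_{l-1}]$.

Keep $X$, $\dot X$, $\theta_{U_l}$ and $\dot\theta_{U_l}$ fixed, and regard $\theta_\Gamma$ as a complex variable. On the edges of $H[U_{l-1}]$ that meet $\Gamma$, (8) is an inhomogeneous version of (2), with coefficients in $\mathbb F[\theta_\Gamma]$. It is solvable at the true $\theta_\Gamma$, whose coordinates are algebraically independent over $\mathbb F$. So its augmented matrix has rank at most $K$ everywhere.

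By Lemma 4 and Gauss's lemma, the $K\times K$ minors of the coefficient matrix are coprime in $\mathbb F[\theta_\Gamma]$, and hence in $\mathbb C[\theta_\Gamma]$. So the rank is $K$ outside a set of codimension at least two. There the system has locally holomorphic solutions, and each $\dot\theta_v$ is unique modulo $\theta_v$. Multiplying $\theta_v$ by a scalar multiplies $\dot\theta_v$ by the same scalar and leaves the other $\dot\theta_u$ unchanged.

The solution thus defines a holomorphic vector field on $\prod_{v\in\Gamma}\mathbb P^{k_v-1}$, outside a set of codimension two. By Hartogs' theorem it extends to the whole product. Every holomorphic vector field on a product of projective spaces is induced by linear maps of the factors, by the Euler sequence and the Künneth formula. Hence $\dot\theta_v=P_v\theta_v$ modulo $\theta_v$, with constant matrices $P_v$.

Take an edge $ij$ of $H$ inside $\Gamma$, and put $W_t=\dot X_t+P_i'X_t+X_tP_j$. By (8),
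$$
W_t(a,b)X_1(a,b)=W_1(a,b)X_t(a,b)
$$
identically in $(a,b)$. The polynomial $X_1(a,b)$ is irreducible, because $X_1$ has rank at least two. It does not divide $X_2(a,b)$. So there is a constant $c$ with $W_t=cX_t$ for all $t$.

We conclude that every element of $\mathcal D_l$, and so of $\mathcal D_0$, has the form $\dot X_t=PX_t+X_tQ'$.

Now let $(\dot\theta,\dot X)$ lie in the kernel of the Jacobian. Then $\dot X\in\mathcal D_0$. After subtracting a vector tangent to the orbit (1), we have $\dot X=0$. Lemma 4 with $\Gamma=V$ gives $\dot\theta_v=\lambda_v\theta_v$, where $\lambda_i+\lambda_j=0$ on every edge. Since $G$ is connected, this vector is also tangent to the orbit. The orbit has dimension $d^2+r^2$. ∎

**Proof of Theorem 2.** *Sufficiency.* Here $T\ge q+1$. By enlarging its loading spaces if necessary, write the signal of a competitor as $\tilde A\tilde X_t\tilde B'$, where $\tilde A$ and $\tilde B$ contain identity submatrices of sizes $d$ and $r$. Its first $q$ dates then involve $nd+pr+qdr-d^2-r^2$ free numbers. By Lemmas 3 and 6, $\tilde A$ and $\tilde B$ are algebraic over $\mathbb Q(A,B,X_1,\dots,X_q)$.

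Consider the subspaces
$$
\{(a_i'Xb_j)_{ij\in E}:X\in\mathbb R^{d\times r}\}\quad\text{and}\quad\{(\tilde a_i'X\tilde b_j)_{ij\in E}:X\in\mathbb R^{d\times r}\}.
$$
The member of the first given by $X_{q+1}$ lies in the second. Since $X_{q+1}$ is generic over the field of definition of both, the first is contained in the second. The first has dimension $dr$, because $dr$ disjoint edges give linearly independent matrices $a_ib_j'$. So the two subspaces coincide. Hence there is an invertible linear map $\Lambda$ with
$$
\tilde a_i\tilde b_j'=\Lambda(a_ib_j')\qquad\text{for all }ij\in E .
$$

Each $2\times2$ minor of $\Lambda(ab')$ is a biquadratic form in $(a,b)$. Such forms make up a space of dimension at most $d^2r^2$, so evaluation at $d^2r^2$ jointly generic points is injective on it. Disjoint edges supply these points. The minors therefore vanish identically.

By Marcus and Moyls (1959), a linear map of complex $d\times r$ matrices that sends rank one to rank one is $Z\mapsto PZQ'$ or, if $d=r$, $Z\mapsto PZ'Q'$, with $P,Q$ invertible. Two edges with a common vertex exclude the second form, since it would make the loadings at their other ends proportional.

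So $\tilde a_i=c_iPa_i$ and $\tilde b_j=c_jQb_j$, with $c_ic_j=1$ on edges. By connectivity, $\tilde a_i\tilde b_j'=\Lambda(a_ib_j')$ for all pairs $i,j$.

For each $t$, the functional $Z\mapsto\langle\tilde X_t,\Lambda Z\rangle-\langle X_t,Z\rangle$ vanishes on the spanning set $\{a_ib_j':ij\in E\}$. So the two signals agree everywhere. As $T\ge\omega$, the unfoldings of this signal have ranks $d$ and $r$. They determine both loading spaces, and (1) follows.

*Necessity.* Let $T<\omega$, say $Tr<d$. Adding to $a_1$ a nonzero vector from the common left kernel of the $X_t$ changes no reading. It does change the column space of $A$.

Let $T<\lfloor\rho\rfloor$, and let $S$ attain $\rho$. Varying only $\theta_S$ gives a manifold of competitors of dimension at least $k(S)-Te(S)\ge e(S)\ge1$. If $V\setminus S$ contains $d$ sites and $r$ variables, then only the true parameter on this manifold has the form (1). Otherwise $S$ meets all but at most $D$ edges of a maximum matching. Then $e(S)>d^2+r^2$, and the manifold cannot lie in the orbit (1). ∎

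### A.5 Estimation and prediction error

**Proof of Proposition 2.** The fiber of the observation map is the orbit (1). By the constant rank theorem, the kernel of its Jacobian is the tangent space of this orbit. So the Jacobian is injective on the slice where the first $d$ rows of $A$ and the first $r$ rows of $B$ take their true values. Near the true parameter on that slice,
$$
\|\Xi^*-\Xi\|\le C_0\|\Xi^*-\Xi\|_{\rm obs}, \tag{9}
$$
where the norm on the right is taken over the observed entries.

Inequality (9) holds throughout $\mathcal C$ for a larger $C_0$. If not, there is a sequence in $\mathcal C$ along which the ratio of the two norms diverges. The left side is bounded, so the right side tends to zero. A subsequence then converges to a competitor, which lies in the orbit (1). Move this subsequence to the slice by transformations (1), which change neither norm. It then converges to the true parameter, contradicting the local bound.

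By the definition of least squares, $\|\hat\Xi-\Xi\|_{\rm obs}\le2\|\epsilon\|$. This gives the first assertion with $C=2C_0$. The second follows from the Cauchy–Schwarz inequality and the identity
$$
\hat\xi_t(s_0)-\xi_t(s_0)=\sum_iw_i\{\hat\xi_t(s_i)-\xi_t(s_i)\}+BX_t'\Big\{\sum_iw_ia(s_i)-a(s_0)\Big\}. \qquad ∎
$$
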